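# On the Incompleteness of Augmented Inverse Entailment for Mutual Recursion and its Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furukawa and Ozaki stated that their algorithm *AIELMR* is sound and complete for linear mutual recursion, under bounds on term size and resolution steps. This theorem cannot be proved as stated. Its soundness half is true, but its completeness half fails on a function-free program of seven clauses. We give a short proof of both halves for a corrected algorithm, which generalizes over all uses of a hypothesis instead of only the first and the last. The setting is definite background knowledge, a ground-atom example, and hypotheses consisting of one definite clause for the predicate of the example. The corrected algorithm terminates and returns only sound clauses. Every hypothesis which obeys the term size bound and proves the example within the bound on SLD-resolution steps subsumes one of them. Non-linear recursion and self recursion need no separate treatment.

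## 1 Introduction

Muggleton's inverse entailment [7] looks for hypotheses among the generalizations of a single bottom clause. Yamamoto [11] characterized the hypotheses found in this way, and a clause which must be used several times in proving the example can be missed. Furukawa [2] proposed an enlarged bottom clause for mutual recursion.

Furukawa and Ozaki [3] refined that proposal into the algorithm *AIELMR*. It guesses the first and the last use of the hypothesis, takes the least generalization of two corresponding clauses, and tests the result. Their Theorem 1 asserts that every output is sound, and that every sound linear mutual recursive hypothesis within their bounds subsumes an output.

We show that the second assertion is false. The first and the last use may share an accidental property which an intermediate use lacks. The least generalization keeps this property and is then too specific to prove the example. We therefore prove soundness for *AIELMR* itself, and the full statement for a corrected algorithm. Once all uses are included, the proof is an induction in each direction together with the defining property of least generalization. Model constraining clauses, folding closures, Skolem constants and entailment tests are not needed.

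The ingredients of the correction are known. Least generalization is due to Plotkin [8], and saturation of examples was studied by Rouveirol [9]. Ito and Yamamoto [4] took least generalizations of the bottom clauses of several examples. Cohen's forced simulation [1] generalizes a determinate clause along all its recursive calls. The closest work is on the connected theories of Kimber, Broda and Russo [5], which arrange the ground instances of a hypothesis in layers. Toth [10] showed that every correct definite hypothesis subsumes such a theory. Our Lemma 1 is this layering argument, proved directly, with saturated bodies and a least generalization added. Our contribution is the counterexample and the use of these ideas to obtain a finite set of maximally specific hypotheses.

## 2 Preliminaries

We fix a finite signature with at least one constant. The background knowledge $B$ is a finite set of definite clauses. The example $E$ is a ground atom with $B\not\models E$, and its predicate is the **target predicate**.

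**Definition 1.** *A* **hypothesis** *is a definite clause $H$ whose head has the target predicate. It is* **sound** *if $B\wedge H\models E$. It is* **$N$-bounded** *if each of its terms has fewer than $N$ symbols.*

As in [3], an algorithm is sound if each clause it outputs entails $E$ together with $B$. It is complete for a class if each sound hypothesis in the class subsumes an output.

We regard clauses as finite sets of literals and write $C\succeq D$ ($C$ subsumes $D$) if $C\theta\subseteq D$ for some substitution $\theta$. Subsumption is decidable and transitive, and it implies entailment. Plotkin [8] showed that from clauses $C_1,\dots,C_k$ with $k\ge1$ one can compute a clause $lgg(C_1,\dots,C_k)$ such that, for every clause $H$,

$$H\succeq lgg(C_1,\dots,C_k)\iff H\succeq C_j\ \text{ for all } j. \tag{1}$$

Its literals generalize the tuples of literals, one from each $C_j$, which have the same sign and predicate. A tuple of constants which are not all equal is replaced by a variable depending only on that tuple. In particular, the $lgg$ of hypotheses is a hypothesis.

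**Definition 2.** *A* **proof tree** *from $B\wedge H$ is a finite tree labelled by ground atoms. Each node uses a ground instance $A\leftarrow A_1,\dots,A_n$ of a clause in $B\cup\{H\}$, and has label $A$ and $n$ children labelled $A_1,\dots,A_n$. A node using $H$ is an* **$H$-node**. *For a set $U$ of ground atoms, $H$ is* **$U$-sound** *if some proof tree has root $E$ and all its labels in $U$.*

We use two standard facts [6]. First, $H$ is sound iff some proof tree has root $E$. Second, an SLD-refutation of $\leftarrow E$ with $n$ steps yields such a tree with $n$ nodes.

In [3], hypotheses are $N$-bounded, belong to a moded language $\mathcal L_i(M)$, and are $h$-easy for a constant $h$. We read the last condition as a bound of $h$ on the SLD-resolution steps needed to refute $\leftarrow E$. Our positive results do not need the restriction to $\mathcal L_i(M)$.

## 3 The Algorithm AIELMR

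Let $bot(B,E)$ be the set of ground literals which are false in every Herbrand model of $B\wedge\neg E$. The algorithm of [3] works with a finite part $\bot$ of this set, determined by the modes and bounds.

A clause of $B$ which calls the target predicate is called *model constraining*, as are clauses obtained from such clauses by folding. The algorithm enumerates ground instances $Q$ of the head of such a clause and $P$ of its target body atom, with terms of size at most $2N$. For each pair it forms

$$L(Q,P)=lgg\bigl(\bot\cup\{\neg Q\},\ (\bot\setminus\{E\})\cup\{P\}\bigr).$$

It outputs $\bot$, together with those $L(Q,P)$ for which it can verify

$$B\wedge L(Q,P)\wedge P\models Q. \tag{2}$$

**Proposition 1.** *AIELMR is sound.*

**Proof** A Herbrand model of $B\wedge\neg E$ falsifies every literal of $\bot$, so $B\wedge\bot\models E$. Suppose that such a model satisfies an output $L(Q,P)$. It then satisfies both arguments of the $lgg$, so it makes $Q$ false and $P$ true. This contradicts (2). □

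**Theorem 1.** *AIELMR is not complete for linear mutual recursion, even for function-free programs with one model constraining clause.*

**Proof** Let $0,1,2,3$ be the constants, and put

$$\begin{aligned}
F&=\{e(1,0),\ e(2,1),\ e(3,2),\ q(0),\ r(1),\ r(3)\},\\
B&=F\cup\{q(X)\leftarrow p(X)\},\qquad E=p(3),\\
H&=p(X)\leftarrow e(X,Y),\,q(Y).
\end{aligned}$$

[The restrictions hold] The clause $H$ is linear mutual recursive. It derives $p(1),p(2),p(3)$ in turn, and refutes $\leftarrow E$ in nine steps. The Herbrand base is finite and all terms have size 1. With these three atoms as the positive examples, the term size bound of [3] is $N=3$. Take the modes $p(+)$, $e(+,-)$, $q(+)$, $r(+)$, which admit $H$. Take $h\ge9$, and $i$ large enough for all of $F$ to be reached from the constant $3$.

Both $F$ and the set of all ground atoms other than $E$ are models of $B\wedge\neg E$. Hence $\bot=bot(B,E)=(p(3)\leftarrow F)$. The only model constraining clause is $q(X)\leftarrow p(X)$, so the other candidates are

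$$L(q(a),p(b))=lgg\bigl(p(3)\leftarrow F,q(a)\,;\ \ p(b)\leftarrow F\bigr).$$

[$H$ subsumes only one candidate] Since $q(2)\notin F$, the clause $H$ does not subsume $\bot$. It subsumes $p(3)\leftarrow F,q(a)$ only if $a=2$, and $p(b)\leftarrow F$ only if $b=1$. By (1), the only candidate left is $L=L(q(2),p(1))$.

[This candidate is rejected] Write $Z$ and $W$ for the variables of the pairs $(3,1)$ and $(2,0)$. Then

$$L=p(Z)\leftarrow e(Z,W),\ q(W),\ r(Z),\ \dots$$

Let $I=F\cup\{p(1),q(1)\}$, which is a model of $B$. Consider a ground instance of $L$ whose body is true in $I$. The atoms $e(Z,W),q(W)$ force $Z\in\{1,2\}$, and $r(Z)$ forces $Z\in\{1,3\}$. So the head is $p(1)$, which is true in $I$. Thus $I$ satisfies $B\wedge L\wedge p(1)$ but not $q(2)$, and (2) fails. Therefore $H$ subsumes no output. □

The model $I$ also falsifies $E$, so $L$ is not sound. Hence no change to the test alone can make the algorithm both sound and complete.

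The example locates the gap in the proof in [3]. That proof absorbs the intermediate uses of the hypothesis into the implication $Q\leftarrow P$. This gives $B\wedge H\wedge P\models Q$, whereas (2) requires the same entailment from the more specific clause $L(Q,P)$.

## 4 A Complete Algorithm for Computing MaxSHs

We first compute maximally specific hypotheses (MaxSHs) relative to an arbitrary finite set $U$ of ground atoms. We then choose $U$ from the bounds $N$ and $h$.

### 4.1 Proofs within a finite set of atoms

For $S\subseteq U$, let $cl(S)$ be the least superset of $S$ closed under those ground instances of clauses of $B$ whose atoms all lie in $U$. There are finitely many such instances, so $cl(S)$ is computable by forward chaining.

**Definition 3.** *Let $\sigma=(A_1,\dots,A_k)$ be a sequence of distinct atoms of $U$ with the target predicate, and put $S_j=cl(\{A_1,\dots,A_j\})$ for $0\le j\le k$. We call $\sigma$ a* **chain** *if $E\in S_k$, and then define*

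$$L_\sigma=lgg(A_1\leftarrow S_0,\ \ A_2\leftarrow S_1,\ \dots,\ A_k\leftarrow S_{k-1}).$$

Every chain has $k\ge1$, because $B\not\models E$.

**Lemma 1.** *A hypothesis $H$ is $U$-sound iff $H\succeq L_\sigma$ for some chain $\sigma$.*

**Proof** By (1), $H\succeq L_\sigma$ is equivalent to the following condition.

> $(*)$ For each $j$, some ground instance of $H$ has head $A_j$ and all its body atoms in $S_{j-1}$.

[If] Call an atom *provable* if it is the root of a proof tree from $B\wedge H$ with labels in $U$. If all atoms of $S$ are provable, so are all atoms of $cl(S)$. By $(*)$ and induction on $j$, all atoms of $S_j$ are provable. In particular, $E$ is provable.

[Only if] Take a proof tree of $E$ with labels in $U$, and traverse it with children before parents. Let $A_1,\dots,A_k$ be the distinct labels of its $H$-nodes, in order of first appearance. By induction on subtrees, the label of any node lies in $cl(S)$, where $S$ is the set of labels of the $H$-nodes in its subtree. At the root this gives $E\in S_k$, so we have a chain. At the children of the first $H$-node labelled $A_j$ it gives $(*)$. □

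We call the resulting procedure **Chain Inverse Entailment**, *CIE*.

**Algorithm** *CIE*

1. Given $B$, $E$ and $U$, let $MaxSHs$ be the set of clauses $L_\sigma$ for all chains $\sigma$.
2. While $MaxSHs$ has two different members $L\succeq L'$, delete $L$.

*Example 1.* In the problem of Theorem 1, let $U$ be the Herbrand base. The chain $\sigma=(p(1),p(2),p(3))$ gives the clauses

$$p(1)\leftarrow F,\qquad p(2)\leftarrow F,p(1),q(1),\qquad p(3)\leftarrow F,p(1),q(1),p(2),q(2).$$

Their least generalization is $p(Z)\leftarrow e(Z,W),q(W),\dots$, where $Z$ and $W$ stand for $(1,2,3)$ and $(0,1,2)$. It is subsumed by $H$. The middle clause has removed the harmful atom $r(Z)$.

**Theorem 2.** *For every finite $U$, the algorithm CIE terminates, and the following hold.*

1. *Every output is a $U$-sound hypothesis, and hence is sound.*
2. *Every $U$-sound hypothesis subsumes an output.*
3. *If an output $L$ subsumes a $U$-sound hypothesis $H$, then $H$ subsumes $L$.*

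**Proof** There are finitely many chains, and $cl$, $lgg$ and $\succeq$ are computable, so the algorithm terminates.

[Soundness] Apply Lemma 1 to $L_\sigma\succeq L_\sigma$.

[Completeness] By Lemma 1, statement 2 holds after step 1. By transitivity, each deletion preserves it.

[Maximality] By statement 2, $H\succeq L'$ for some output $L'$. Then $L\succeq L'$, so $L=L'$ because step 2 has finished. □

### 4.2 Bounded terms and resolution steps

Let $m$ bound the number of occurrences of function symbols, including constants, in $E$, in each atom of $B$, and in each atom of an $N$-bounded hypothesis. For the last of these, $N$ times the largest predicate arity suffices. Let $U_{N,h}$ be the finite set of ground atoms whose terms have depth at most $2hm+1$, where a constant has depth 1. The next lemma uses a standard collapsing argument for solutions of term equations.

**Lemma 2.** *If $H$ is $N$-bounded and $\leftarrow E$ has an SLD-refutation from $B\wedge H$ with at most $h$ steps, then $H$ is $U_{N,h}$-sound.*

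**Proof** Take a proof tree of $E$ with at most $h$ nodes. Rename its clauses apart, so that one ground substitution $\theta$ gives all the instances. At each node, $\theta$ equates two atoms: the head of the clause used there, and the corresponding body atom of the parent's clause (or $E$, at the root). Let $T$ be the set of terms $u\theta$, where $u$ is a non-variable subterm of one of these atoms. Then $|T|\le2hm$.

Fix a constant $c$, and define $\pi$ on ground terms by

$$\pi(f(t_1,\dots,t_n))=\begin{cases}f(\pi(t_1),\dots,\pi(t_n))&\text{if } f(t_1,\dots,t_n)\in T,\\ c&\text{otherwise.}\end{cases}$$

Along any branch, the recursion passes through distinct members of $T$. So $\pi(t)$ has depth at most $|T|+1$.

Put $X\theta'=\pi(X\theta)$ for each variable $X$. Induction on $u$ gives $u\theta'=\pi(u\theta)$ for every subterm $u$ of the atoms above. Hence $\theta'$ still equates the two atoms at each node, and it gives a proof tree of $E$ with labels in $U_{N,h}$. □

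Theorem 2 and Lemma 2 give the corrected form of Theorem 1 of [3].

**Corollary 1.** *With $U=U_{N,h}$, the algorithm CIE terminates and is sound. It is complete for the $N$-bounded hypotheses which refute $\leftarrow E$ in at most $h$ SLD-resolution steps. No such hypothesis is strictly more specific than an output.*

The outputs need not themselves be $N$-bounded or lie in $\mathcal L_i(M)$. The hypotheses of that language are to be sought among their generalizations, all of which are sound.

The definition of $h$-easiness in [3] allows finitely many atoms to exceed the step bound. If $E$ is one of them, Corollary 1 does not apply. Theorem 2 still does, since every sound hypothesis is $U$-sound for some finite $U$, but we then give no bound on $U$.

## 5 Non-linear Recursion and Self Recursion

Section 4 makes no assumption on how the target predicate is called. Its results therefore hold unchanged for non-linear recursion, for self recursion, and for any number of model constraining clauses.

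*Example 2.* Take the self recursive problem of [3], with $B=\{nat(s(0))\}$ and $E=nat(s^4(0))$. Let $U=\{nat(s^j(0)):1\le j\le4\}$. The chain $(nat(s^2(0)),nat(s^3(0)),nat(s^4(0)))$ gives

$$nat(s^2(X))\leftarrow nat(s(X)),\ nat(s(0)),\ \dots$$

This clause is subsumed by $nat(s(X))\leftarrow nat(X)$. No auxiliary predicate is required.

## 6 Conclusion

The algorithm *AIELMR* is sound but not complete, so the main theorem of [3] is false as stated. Generalizing over every use of the hypothesis repairs it. For definite background knowledge, a ground-atom example and single definite clause hypotheses, the resulting algorithm is sound, and it is complete under the bounds on term size and SLD-resolution steps. We make no claim of efficiency: the number of chains can be factorial in $|U|$, and $L_\sigma$ can be exponentially large in the length of $\sigma$. Reducing these costs by means of mode information remains to be studied.
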